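# A one-atom proof of the stability of the basis pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho and Elad proved that the basis pursuit (BP) is stable under bounded noise whenever the underlying representation is sparse enough relative to the mutual incoherence of the dictionary. Their proof relaxes the problem to a linear program and constructs a feasible point of its dual. We obtain the same theorem, with the same constants, by correlating the error with a single atom. The argument trims the shortest earlier route we know of, due to Juditsky and Nemirovski, down to two scalar inequalities, both of which are known. We then show that one correlation per basis proves the second stability theorem of Donoho and Elad, on unions of orthonormal bases. That proof also takes only a few lines. It gives a smaller error bound than theirs, and contains the general-dictionary theorem as a special case.

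*Keywords:* Basis pursuit; Stability; Mutual incoherence; Sparse representation; Union of ortho-bases

## 1. Introduction

### 1.1. General – sparse representations

A dictionary is a matrix $\mathbf D\in\mathbb R^{N\times L}$, with $L>N$, whose columns $\mathbf d_1,\dots,\mathbf d_L$ have unit $\ell^2$ norm. The columns are called atoms. A signal in their span has many representations $\mathbf S=\mathbf D\alpha$, and one would like to find a representation whose number of non-zeros, $\|\alpha\|_0$, is small. The BP [2] approaches this task by minimizing the convex function $\|\alpha\|_1$ instead.

### 1.2. Known results on BP

The classical guarantees for the BP are stated through the mutual incoherence

$$M=\max_{i\ne l}|\mathbf d_i^{\mathrm T}\mathbf d_l|,$$

which is positive because $L>N$. Without noise, every representation with fewer than $(1+M)/(2M)$ non-zeros is recovered exactly [3,4]. Better thresholds are available for unions of orthonormal bases [4,5].

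### 1.3. Noise and stability

Throughout the paper the observed signal is

$$\mathbf S=\mathbf D\alpha_0+\mathbf Z,\qquad \|\mathbf Z\|_\infty\le\varepsilon,$$

and $\hat\alpha$ is any solution of

$$(P_1(\delta))\qquad \min_\alpha\|\alpha\|_1\quad\text{subject to}\quad\|\mathbf S-\mathbf D\alpha\|_\infty\le\delta,$$

where $\delta\ge\varepsilon$. This is the setting of Donoho and Elad [1]. We abbreviate

$$k=\|\alpha_0\|_0,\qquad \eta=\sqrt N(\varepsilon+\delta).$$

Given a tolerance $T>0$, the question is how sparse $\alpha_0$ must be to ensure $\|\hat\alpha-\alpha_0\|_1\le T$.

### 1.4. Structure of the paper

Section 2 proves the main result of [1], its Theorem 3. Section 3 treats unions of orthonormal bases and proves Theorems 4 and 5 of [1]. None of the proofs relies on a cited result. Section 4 gives the origin of the ingredients and states how much has been simplified, and Section 5 concludes.

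## 2. The stability result

**Theorem 1** (Donoho and Elad [1, Theorem 3]). *If*

$$k<\frac{1+M}{2M+2\eta/T},\tag{1}$$

*then $\|\hat\alpha-\alpha_0\|_1\le T$.*

When $\varepsilon=\delta=0$, condition (1) does not involve $T$, and the theorem gives the exact recovery mentioned in Section 1.2.

The threshold in (1) comes from looking at the largest entry of the error. Minimality of $\hat\alpha$ forces this entry to carry at least a fraction $1/(2k)$ of the total error. If the total exceeds $T$, incoherence allows it at most a fraction $(M+\eta/T)/(1+M)$. Condition (1) says exactly that these two demands conflict.

**Proof.** Let $\mathbf x=\hat\alpha-\alpha_0$ and $t=\|\mathbf x\|_1$, and let $x_i$ be an entry of largest magnitude.

The difference $|\hat\alpha_l|-|\alpha_{0,l}|$ equals $|x_l|$ off the support of $\alpha_0$. On the support it is at least $-|x_l|\ge|x_l|-2|x_i|$. Since $\alpha_0$ is feasible, summing over $l$ gives

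$$0\ \ge\ \|\hat\alpha\|_1-\|\alpha_0\|_1\ \ge\ t-2k|x_i|.\tag{2}$$

The entries of $\mathbf D\mathbf x=(\mathbf D\hat\alpha-\mathbf S)+\mathbf Z$ are at most $\delta+\varepsilon$ in magnitude, so $\|\mathbf D\mathbf x\|_2\le\eta$. Correlating with the unit vector $\mathbf d_i$ gives

$$\eta\ \ge\ |\mathbf d_i^{\mathrm T}\mathbf D\mathbf x|\ \ge\ |x_i|-M(t-|x_i|).\tag{3}$$

If $t>T$, then (2) and (3) yield

$$\frac{1+M}{2}\ \le\ k\,\frac{(1+M)|x_i|}{t}\ \le\ k\Big(M+\frac{\eta}{T}\Big),$$

contrary to (1). □

## 3. Special case: union of ortho-bases

### 3.1. Stability result

Suppose now that the atoms are divided into $J$ blocks, each of which is an orthonormal set. The blocks need not span $\mathbb R^N$. Let $k_j$ be the number of non-zeros of $\alpha_0$ in block $j$, and number the blocks so that $k_1$ is the smallest. Define

$$w_j=\frac{Mk_j}{1+Mk_j},\qquad \Delta=\frac{1+w_1}{2}-\sum_{j=1}^Jw_j .$$

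Note that $0\le w_1\le w_j<1$.

**Theorem 2.** *For such a dictionary,*

$$\Delta\cdot\|\hat\alpha-\alpha_0\|_1\ \le\ \eta\sum_{j=1}^J\frac{\sqrt{k_j}}{1+Mk_j}.\tag{4}$$

This contains both stability theorems of [1].

First take the blocks to be orthonormal bases. Hypothesis (28) of [1, Theorem 4] says precisely that $\Delta>0$. Dividing (4) by $\Delta$ gives

$$\|\hat\alpha-\alpha_0\|_1\le\frac{2\eta(1+Mk_1)\sum_j\sqrt{k_j}/(1+Mk_j)}{1+2Mk_1-2M(1+Mk_1)\sum_jk_j/(1+Mk_j)} .$$

This is the bound (27) of [1], with $k_j$ improved to $\sqrt{k_j}$ in the numerator.

Next take an arbitrary dictionary, and let every atom be a block of its own. Then $k$ of the numbers $k_j$ equal one and the rest vanish. With $t=\|\hat\alpha-\alpha_0\|_1$, inequality (4) gives $(1+M)t\le2k(Mt+\eta)$, from which Theorem 1 follows.

**Proof.** Let $\mathbf x=\hat\alpha-\alpha_0$. Let $t_j$ be the sum of $|x_l|$ over block $j$, and let $s_j$ be the part of this sum that comes from the support of $\alpha_0$. Put $t=\sum_jt_j$ and $s=\sum_js_j$. As in Section 2, we have $\|\mathbf D\mathbf x\|_2\le\eta$ and

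$$0\ge\|\hat\alpha\|_1-\|\alpha_0\|_1\ge(t-s)-s,$$

so $s\ge t/2$.

Let $\mathbf v_j$ be the sum of $\operatorname{sign}(x_l)\,\mathbf d_l$ over the $k_j$ support indices in block $j$. By orthonormality, $\|\mathbf v_j\|_2\le\sqrt{k_j}$, and block $j$ contributes exactly $s_j$ to $\mathbf v_j^{\mathrm T}\mathbf D\mathbf x$. Every atom outside the block satisfies $|\mathbf v_j^{\mathrm T}\mathbf d_l|\le Mk_j$. Hence

$$\eta\sqrt{k_j}\ \ge\ \mathbf v_j^{\mathrm T}\mathbf D\mathbf x\ \ge\ s_j-Mk_j(t-t_j).$$

Dividing by $1+Mk_j$, and using $t_j\ge s_j$ and $w_j\ge w_1$, we get

$$\frac{\eta\sqrt{k_j}}{1+Mk_j}\ \ge\ s_j+w_j(t_j-s_j)-w_jt\ \ge\ s_j+w_1(t_j-s_j)-w_jt.\tag{5}$$

Summed over $j$, the right-hand side equals $(1-w_1)s+w_1t-t\sum_jw_j$. This is at least $\Delta t$, because $s\ge t/2$. □

### 3.2. A bound on the total cardinality

Theorem 2 also gives a condition that involves only $k=\sum_jk_j$. Set

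$$\theta=\frac{MT}{2(MT+\eta)}\in\Big(0,\frac12\Big],\qquad a=\sqrt{1-\theta},\qquad n=J-1 .$$

**Theorem 3** (cf. [1, Theorem 5]). *For a union of $J\ge2$ orthonormal sets, $\|\hat\alpha-\alpha_0\|_1\le T$ holds whenever*

$$Mk<\begin{cases}\dfrac{(1+a)^2}{2a^2}-2,& J=2,\\[3mm] \dfrac{n\theta}{n-\theta},& J\ge3.\end{cases}\tag{6}$$

In the notation of [1], $\theta=MR/(2MR+1)$, and the two thresholds in (6) are those of its Eq. (45). The first threshold is selected there by condition (47), which reads

$$\frac{(n+a)^2}{n+2a^2-1}\ge\frac{n+a}{a}.$$

This is equivalent to $1-a^2\ge n(1-a)$, that is, to $n\le1+a$. Since $0<a<1$, it holds exactly when $J=2$. The two statements therefore agree for unions of bases.

**Proof.** Suppose that the error exceeds $T$. Since $\sqrt{k_j}\le k_j$, inequality (4) gives $\Delta\le\frac{\eta}{MT}\sum_jw_j$. This rearranges to

$$\theta\le(1-\theta)w_1+\sum_{j=2}^Jw_j.\tag{7}$$

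For $J=2$, inequality (7) and the Cauchy–Schwarz inequality give

$$2a^2\ \ge\ \frac{a^2}{1+Mk_1}+\frac1{1+Mk_2}\ \ge\ \frac{(1+a)^2}{2+Mk},$$

contrary to (6).

For $J\ge3$, put $b=1-\theta/n>0$. Then $b^2\ge1-2\theta/n\ge1-\theta$, so $(1-\theta)w_1\le b^2Mk_1$. For the other terms of (7) we use, with $y=Mk_j$,

$$\frac{y}{1+y}=b^2y+(1-b)^2-\frac{(b(1+y)-1)^2}{1+y}\ \le\ b^2y+\frac{\theta^2}{n^2}.$$

Thus (7) gives $\theta\le b^2Mk+\theta^2/n$. This means $Mk\ge\theta/b=n\theta/(n-\theta)$, again contrary to (6). □

### 3.3. The noiseless case

When $\eta=0$ we have $\theta=1/2$ for every $T>0$. Theorem 3 then gives exact recovery for

$$k<\frac{\sqrt2-1/2}{M}\quad(J=2),\qquad k<\frac1M\Big(\frac12+\frac1{4J-6}\Big)\quad(J\ge3).$$

These are the thresholds of [5] and of [1, Eq. (59)], respectively.

## 4. Relation to existing work

The ingredients of Section 2 are not new. The comparison of the error on and off the support goes back to Donoho and Huo [6], and its consequence (2) appears in Tang and Nehorai [7, Corollary 3.2]. Inequality (3) is derived for every coordinate in [1], following the noiseless versions in [3,4]. Testing at the largest coordinate is the familiar device from the theory of diagonally dominant matrices. Lounici [8] uses an inequality like (3) for the Lasso and the Dantzig selector, together with a separate restricted-eigenvalue lemma and a stronger incoherence assumption. As we recall it, Gautier and Tsybakov [9] combine inequalities of the types (2) and (3) to bound their sensitivity constants.

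The shortest earlier route to Theorem 1 that we know of is due to Juditsky and Nemirovski. It follows from [10, Theorems 3 and 4 and Proposition 3], and a sup-norm version for a related estimator is given in [11, Observation 1 and Proposition 2]. In the present setting the route has four steps:

1. Introduce the matrix $\mathbf H=\mathbf D/(1+M)$, and bound all entries of $\mathbf I-\mathbf H^{\mathrm T}\mathbf D$ by $\gamma=M/(1+M)$.
2. Deduce a robust null-space inequality, valid for all vectors.
3. Combine it with the comparison of [6].
4. Solve for the error, using $2k\gamma<1$, and compare the result with $T$.

The proof in Section 2 replaces the first two steps by one inner product, and reaches (1) without solving for the error. It needs no auxiliary matrix and no intermediate property of the dictionary. The saving over [10,11] is nevertheless modest. Once their greater generality is removed, their argument rests on the same two facts as ours. For Theorem 1 we therefore claim a more economical proof, but not one based on a new idea or on fewer underlying facts.

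The gain is larger for unions of bases, where the estimate in step 1 does not see the orthogonality within the blocks. The only earlier proof of [1, Theorem 4] that we know of is the original one, which constructs a multi-parameter dual solution suggested by numerical experiments. Without noise, the condition $\Delta>0$ is due to Elad and Bruckstein [5] for two bases and to Gribonval and Nielsen [4] in general. Tropp [12] also derives it from his exact recovery condition. Studer and Baraniuk [13] prove stability for two-part dictionaries, but for two ortho-bases their condition is more restrictive than that of [5]. Unions of more general sets of atoms are studied in [14,15].

Testing against a signed sum of vectors is standard (see, e.g., the proof of [10, Theorem 4]). What we add is the summation in (5), which takes the place of the linear program, keeps the full range $\Delta>0$, and covers both kinds of dictionary at once. The proof of Theorem 3 likewise replaces the Lagrange-multiplier analysis of [1] by two elementary inequalities.

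## 5. Conclusions

The main theorem of [1] follows, at full strength, from two bounds on the largest entry of the error. Using one test vector per orthonormal block gives the single inequality (4). It implies all three stability theorems of [1] and improves the error bound for unions of bases, with no use of linear programming duality.
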